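# A SHORT PROOF FOR WEIGHTED MATROID INTERSECTION

Claude

*Autonomous unpublished manuscript*

## Abstract:

Two matroids on an $n$-element set with real weights are given. Brezovec, Cornuéjols and Glover showed that a maximum weight common independent set of cardinality $k$ can be found in time $O(nk(k+c+\log n))$. Here arithmetic on weights has unit cost, and $c$ is the time needed to find the circuit, if any, that one element forms with a common independent set in either matroid. We give a short proof, with the bound $O(nk(k+c))$. The algorithm is a form of the Hungarian method. One appeal to the greedy theorem in each matroid shows that an augmentation preserves both independence and optimality. No matching lemma, cycle decomposition or priority queue is needed. The same argument also gives the negative cycle criterion for optimality.

## 1. Introduction:

Suppose that $M_1$ and $M_2$ are matroids on a set $E$ of $n$ elements, and that each element $e$ has a real weight $w(e)$. A subset of $E$ is **feasible** when both matroids count it as independent, and a **$k$-set** is a set with $k$ elements. The weighted matroid intersection problem asks for a feasible set of largest total weight. Problem $(P_k)$ asks for a feasible $k$-set of largest total weight, or for a report that no $k$-set is feasible.

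The matroids are accessed only through the following task. Given a *feasible* set $I$, an element $y\notin I$ and $i\in\{1,2\}$, return the circuit of $M_i$ in $I\cup\{y\}$ or report that there is none. Let $c$ bound the time for this task. Additions, subtractions and comparisons of weights take unit time. Let $r\ge1$ be the smaller of the two ranks.

**Main Theorem:** For every positive integer $k$, the problems $(P_1),\dots,(P_k)$ can all be solved in total time $O(nk(k+c))$. The weighted matroid intersection problem can be solved in time $O(nr(r+c))$.

Polynomial algorithms go back to Edmonds [1970, 1979], Lawler [1975] and Frank [1981]. The theorem, with an additional term $\log n$ beside $c$, is the main result of Brezovec, Cornuéjols and Glover [1985]. Ene and Nguyen [2026] still list that algorithm as the state of the art for the strongly polynomial case. Removing the logarithm is a minor gain, and our concern is the proof.

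The original proof uses three exchange lemmas, two decomposition lemmas, and an induction along the augmenting path to show that reduced weights stay nonnegative. The simplest earlier proof that we know combines Frank's weight splitting with Dijkstra's algorithm; see Schrijver [2003, Section 41.3a]. It is also the closest to ours. We dispense with three of its parts.

- It obtains independence from a simultaneous exchange lemma, either the unique matching lemma of Krogdahl [1977] or Frank's weighted form of it, and then verifies optimality separately. We list the elements so that the greedy algorithm can select nothing but the new set. This proves both properties at once.
- It needs additional inequalities for the elements that can be added to the current set in one of the matroids. In our augmentation proof these elements are not a separate case.
- It finds a shortest path with the fewest arcs in a digraph on all of $E$, using the heaps of Fredman and Tarjan [1984]. Our digraph has at most $k+1$ nodes, and plain scans suffice.

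Several ingredients are borrowed. The certificate of optimality is Frank's weight splitting, relaxed to an inequality. The weight changes are those of Kuhn [1955] and Frank, and the search is Dijkstra's algorithm in that form. Artificial elements of large weight come from Brezovec, Cornuéjols and Glover, and paths without shortcuts from Lawler and Krogdahl. Lemma 1 is the matroid form of the "red rule" for spanning trees; see Tarjan [1983]. Working on the small side of a bipartite digraph is familiar from network flows; see Ahuja, Orlin, Stein and Tarjan [1994]. Our contribution is the use of Lemma 1 to justify a whole augmentation, together with a search arranged to fit it.

Sections 2 and 3 contain the complete proof of the Main Theorem. Section 4 is a supplement, which derives from Lemma 1 the theorems that Brezovec, Cornuéjols and Glover use to justify their own two algorithms.

## 2. Preliminary Results:

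We write $+$ and $-$ for union and difference of sets, and $u(X)$ for the sum of a function $u$ over $X$. Recall that if $I$ is independent and $I+y$ is dependent, then $I+y$ contains exactly one circuit. An element $x\in I$ lies in this circuit if and only if $I-x+y$ is independent.

Beyond such basic facts we use only the greedy theorem (see Edmonds [1971]). *List the elements of a matroid in any order of nonincreasing weight. Scan the list, keeping each element that is not spanned by those already kept. The result is a maximum weight basis.*

**Lemma 1:** Let the elements of a matroid of rank $\rho$ be listed in order of nonincreasing weight. Let $J$ be a set of at most $\rho$ elements such that every element outside $J$ is the last element of some circuit. Then $J$ is a maximum weight basis.

**Proof:** The elements kept by the greedy algorithm always span those scanned so far, so the last element of a circuit is never kept. Hence the greedy basis is contained in $J$. It has $\rho$ elements, so it equals $J$. □

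A **certificate** of a feasible $h$-set $I$ is a pair of functions $p,q:E\to\mathbb R$ such that

(C1) $p+q\ge w$ on $E$, with equality on $I$;

(C2) $I$ maximizes $p$ over the independent $h$-sets of $M_1$, and maximizes $q$ over those of $M_2$.

**Lemma 2:** A feasible $h$-set $I$ with a certificate solves $(P_h)$.

**Proof:** For any feasible $h$-set $J$ we have $w(J)\le p(J)+q(J)\le p(I)+q(I)=w(I)$. □

## 3. The Algorithm:

First delete the loops of both matroids, which are found by the circuit task with $I=\emptyset$. We may assume that some element remains. The empty set has the certificate $(w,0)$. We show how to pass from a feasible $h$-set $I$ with a certificate $(p,q)$ to a feasible $(h+1)$-set with a certificate.

Take two artificial elements $s$ and $d$. Form the matroid $N_1$ by adding $s$ to $M_1$ as a coloop and truncating to rank $h+1$. Thus $X\subseteq E+s$ is independent in $N_1$ when $|X|\le h+1$ and $X-s$ is independent in $M_1$. The set $I+s$ is a basis of $N_1$.

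For $y\in E-I$, let $T(y)\subseteq I+s$ be the set that forms a circuit of $N_1$ with $y$. If $I+y$ contains a circuit of $M_1$, then $T(y)+y$ is that circuit. Otherwise $T(y)=I+s$. Define $N_2$ and $H(y)\subseteq I+d$ in the same way from $M_2$ and $d$. Since there are no loops, $T(y)$ and $H(y)$ are nonempty.

Put $p(s)=\max_{e\in E}p(e)$ and $q(d)=\max_{e\in E}q(e)$. We define a digraph on the nodes $I+s+d$. For every $y\in E-I$, every tail $a\in T(y)$ and every head $b\in H(y)$, it has an arc $(a,b)$ with **label** $y$ and **slack**

$$p(a)+q(b)-w(y).$$

All slacks are nonnegative. Indeed $p(a)\ge p(y)$, by the choice of $p(s)$ if $a=s$, and by (C2) applied to $I-a+y$ otherwise. Likewise $q(b)\ge q(y)$, and (C1) gives the claim.

**The search.** Start with $R=\{s\}$. While $d\notin R$ and some arc leaves $R$, perform the following steps.

1. Choose an arc leaving $R$ whose slack $\delta$ is least. Break ties in favor of the tail that entered $R$ earliest.
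2. Subtract $\delta$ from $p$ on $R$, and add $\delta$ to $q$ on $R-s$.
3. Add the head of the chosen arc to $R$.

**Theorem 1:**

(i) The search keeps all slacks nonnegative and keeps $p+q=w$ on $I$.

(ii) If it reaches $d$, the chosen arcs contain a path $s=x_0,x_1,\dots,x_m=d$. The arcs of this path have slack zero, and every arc $(x_i,x_j)$ with $j\ge i+2$ has positive slack.

(iii) If it does not reach $d$, no feasible set has more than $h$ elements.

**Proof:** Step 2 lowers by $\delta\ge0$ the slacks of the arcs leaving $R$, raises by $\delta$ those of the arcs entering $R$, and changes no others. It does not change $p+q$ on $I$. This gives (i).

For (ii), trace the chosen arcs back from $d$. The nodes $x_0,\dots,x_m$ so obtained entered $R$ in this order. When $(x_{j-1},x_j)$ was chosen, it had slack $\delta$. By the tie rule, each arc $(x_i,x_j)$ with $i<j-1$ had slack greater than $\delta$. All these slacks then fell by $\delta$, and they never changed again.

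In case (iii) no arc leaves $R$, so each $y\in E-I$ satisfies $T(y)\subseteq I-R$ or $H(y)\subseteq I\cap R$. Hence every element of $E$ is spanned by $I-R$ in $M_1$ or by $I\cap R$ in $M_2$. A feasible set has at most $|I-R|$ elements of the first kind and at most $|I\cap R|$ of the second. □

**Theorem 2:** Suppose the search reaches $d$, and let $y_j$ be the label of the arc $(x_{j-1},x_j)$ of the path. For every $y\in E-I$, reset

$$p(y)=\min_{a\in T(y)}p(a),\qquad q(y)=\min_{b\in H(y)}q(b).$$

Then $I'=I-\{x_1,\dots,x_{m-1}\}+\{y_1,\dots,y_m\}$ is a feasible $(h+1)$-set with certificate $(p,q)$.

**Proof:** The number $p(y)+q(y)-w(y)$ is the least slack of an arc labelled $y$, so it is nonnegative. For $y=y_j$ it is zero and is attained by $(x_{j-1},x_j)$. With Theorem 1(i), this gives (C1) for $I'$. It also gives

$$p(y_j)=p(x_{j-1}),\qquad q(y_j)=q(x_j).$$

List $E+s$ in order of nonincreasing $p$. Among elements of equal value, put those of $I'$ first, then $x_{m-1},\dots,x_1,x_0$ in this order, and then the rest. We check that every element outside $I'$ is last in a circuit of $N_1$.

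- An element $y\in E-I-I'$ is last in $T(y)+y$, by the definition of $p(y)$ and the order of ties.
- For $1\le j\le m$, the element $x_{j-1}$ is last in $T(y_j)+y_j$. It has the least value of $p$ in this circuit, so a later element could only be some $x_i$ with $i<j-1$ and $p(x_i)=p(x_{j-1})$. But then the arc $(x_i,x_j)$ labelled $y_j$ would have slack zero, contrary to Theorem 1(ii).

Since $|I'|\le h+1$, Lemma 1 shows that $I'$ is a basis of $N_1$ that maximizes $p$. The bases of $N_1$ avoiding $s$ are exactly the independent $(h+1)$-sets of $M_1$. So $I'$ is one of these sets and maximizes $p$ among them.

The argument for $N_2$ and $q$ is the same with the path reversed. Ties are ordered as $I'$, then $x_1,\dots,x_m$, then the rest. Now $x_j$ is last in $H(y_j)+y_j$, since a later element would give an arc $(x_{j-1},x_i)$ of slack zero with $i>j$. Thus $I'$ is feasible and satisfies (C2). □

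**Proof of the Main Theorem:** Start from the empty set, and augment until the set has $k$ elements or a search fails. By Theorem 2 and Lemma 2, each set produced is optimal for its cardinality. By Theorem 1(iii), a failure shows that no larger set is feasible. It remains to carry out one iteration in time $O(n(k+c))$.

At most $2n$ circuit tasks give all the sets $T(y)$ and $H(y)$, which we store as incidence vectors of length $h+1\le k$. The arcs are never listed. Instead, for each $y$ we keep two nodes, when they exist:

- $a(y)$, the node of $T(y)\cap R$ with least $p$, ties going to the earliest to enter $R$;
- $b(y)$, a node of $H(y)-R$ with least $q$.

Step 1 need only compare the arcs $(a(y),b(y))$. So Steps 1–3 take time $O(n)$, and they are performed at most $k$ times.

Step 2 changes $p$ uniformly on $R$. Hence, when a node enters $R$, one comparison updates $a(y)$. Step 2 does not change $q$ outside $R$. Hence we can sort $I+d$ once by increasing $q$, in time $O(n k)$, and maintain each $b(y)$ by a pointer that only moves forward in this list. These updates take time $O(k)$ for each $y$ during the whole search, as does the resetting in Theorem 2. This proves the first bound.

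For the weighted matroid intersection problem, continue until a search fails, and return the heaviest set encountered, including the empty set. There are at most $r+1$ searches, so the same count applies with $k=r+1$. □

## 4. Negative Cycles and Reduced Weights:

Theorem 3 below is Theorem 3 of Brezovec, Cornuéjols and Glover, and Theorem 4 contains their Theorems 5 and 6.

For a feasible $k$-set $I$, their digraph $B(I)$ has node set $E$. Let $x\in I$ and $y\notin I$. There is an arc $(x,y)$ of weight $w(x)-w(y)$ when $I-x+y$ is independent in $M_1$, and an arc $(y,x)$ of weight $0$ when it is independent in $M_2$. For a directed cycle $C$, let $I_C$ be the symmetric difference of $I$ and the node set of $C$. The weight of $C$ is $w(I)-w(I_C)$.

Truncate both matroids to rank $k$, so that $I$ is a basis of each. Then $y$ forms a circuit of $M_1$ with the tails of the arcs entering it, and a circuit of $M_2$ with the heads of the arcs leaving it.

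Given a function $D$ on the nodes, the **reduced weight** of an arc $(e,f)$ is its weight plus $D(e)-D(f)$. Reduction does not change the weight of a cycle. Call $D$ a **potential** if all reduced weights are nonnegative. A digraph without negative cycles has a potential: let $D(e)$ be the least weight of a path ending at $e$.

Put $p=w+D$ and $q=-D$. The reduced weights of $(x,y)$ and $(y,x)$ are then $p(x)-p(y)$ and $q(x)-q(y)$. So Lemma 1, with ties broken in favor of $I$, gives the following.

(∗) If $D$ is a potential of $B(I)$, then $(p,q)$ is a certificate of $I$.

**Theorem 3:** Let $I$ be a feasible $k$-set.

(i) $I$ solves $(P_k)$ exactly when $B(I)$ has no negative cycle.

(ii) If $C$ is a negative cycle and no proper subset of its nodes carries a negative cycle, then $I_C$ is a feasible $k$-set heavier than $I$.

**Proof:** In (ii) only feasibility is in question, so we may change the weights. Raise $w$ by the same positive amount on all elements of $I$ on $C$, so that $C$ has weight zero. In the subdigraph induced by the nodes of $C$, the cycles through all the nodes now have weight zero, and the other cycles have positive weight.

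Take a potential of this subdigraph. The arcs of $C$ have reduced weight zero. Any other arc forms a shorter cycle with part of $C$, so its reduced weight is positive.

Restrict $M_1$ to $I+I_C$. Give $p$ large values on the elements of $I$ not on $C$, and break ties in favor of $I_C$. Each $x\in I-I_C$ is then last in the circuit of $I+y$, where $y$ follows $x$ on $C$. By Lemma 1, $I_C$ is a basis. The same holds in $M_2$, using $q$ and the node that precedes $x$. This proves (ii).

If negative cycles exist, apply (ii) to one with the fewest nodes to see that $I$ is not optimal. If none exists, $I$ is optimal by (∗) and Lemma 2. □

The source-to-destination paths of Brezovec, Cornuéjols and Glover arise by splitting a node $a\in I$. We treat them as cycles through $a$.

**Theorem 4:** Let $I$ solve $(P_k)$, and let $a\in I$.

(i) Some feasible $k$-set avoids $a$ exactly when $B(I)$ has a cycle through $a$.

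(ii) Among the least weight cycles through $a$, let $C$ have a minimal node set. Then $I_C$ is a heaviest feasible $k$-set avoiding $a$.

(iii) With $C$ as in (ii), let $D(e)$ be the distance from $a$ to $e$ in $B(I)$, made finite if necessary by adding arcs of sufficiently large weight out of $a$. Then every arc of $B(I_C)$ not incident with $a$ has nonnegative reduced weight.

**Proof:** The digraph $B(I)$ has no negative cycle, and lowering $w(a)$ affects only the cycles through $a$. If a feasible $k$-set avoids $a$, then lowering $w(a)$ far enough makes $I$ nonoptimal. Theorem 3(i) then gives a cycle through $a$. The converse in (i) follows from (ii).

Let $\lambda$ be the weight of $C$. If $w(a)$ is lowered by slightly more than $\lambda$, then Theorem 3(ii) applies to $C$. So $I_C$ is feasible.

Now lower the original $w(a)$ by exactly $\lambda$, and change $D(a)$ from $0$ to $\lambda$. Then $D$ is a potential, because the only reduced weights that change are those of the arcs $(y,a)$, and these become $D(y)-\lambda\ge0$. By (∗), $(p,q)$ is a certificate of $I$ for the new weights.

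The sets $I$ and $I_C$ now have equal weight and $p+q=w$, so both $p(I_C)\le p(I)$ and $q(I_C)\le q(I)$ hold with equality. Thus $(p,q)$ is also a certificate of $I_C$. Lemma 2 gives (ii), and (C2) applied to single exchanges in $I_C$ gives (iii). □
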